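# Bisimulation metrics in almost-linear time plus a polynomial in their covering number

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruan, Comanici, Panangaden and Precup showed that the iterates defining the bisimulation metric of a Markov Decision Process (MDP) can be computed over a sequence of state space partitions. Their partitions merge only states that agree exactly, so an arbitrarily small change in the model can remove all savings. We prove a version of their theorem in which the number of blocks is at most a covering number of the metric. For every MDP with $m$ transitions, action set $A$ and horizon $H$, and every fixed $\delta>0$, all distances can be approximated within $\epsilon$ in time $\tilde O(H(mN^{\delta}+|A|\,\mathrm{poly}(N)))$. Here $N$ is the covering number at scale $\epsilon/\mathrm{poly}(H,\log(m/\epsilon))$. We assume nothing about the geometry of the metric or the number of successors of a state. The output can be compressed to a representation of error $3\epsilon$ that is no larger than the smallest representation of error $\epsilon$.

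## Introduction

State aggregation replaces a large MDP by a small one whose states are blocks of original states. Bisimulation (Givan, Dean, and Greig 2003) identifies states that can be merged without loss. The bisimulation metric (Ferns, Panangaden, and Precup 2004) bounds the loss caused by any other merge. The metric can be computed exactly in polynomial time (Suilen and Pérez 2026), and there are specialized methods for deterministic MDPs (Castro 2020) and Markov chains (Calo et al. 2024). The guarantees for these methods rest on working with all pairs of states, which is prohibitive in the problems that need aggregation.

The closest work to ours is that of Ruan et al. (2015), extended to linear bases by Comanici, Precup, and Panangaden (2015). They compute each iterate of the metric on a partition, solving transport problems between blocks instead of states. However, any two states with different rewards lie in different blocks, however small the difference. Refinement with a tolerance has been studied by Dean, Givan, and Leach (1997) and by Kiefer and Tang (2021). These methods control the error, but they come with no bound on the number of blocks relative to the optimum.

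In this paper, we obtain both guarantees, together with a running time that is almost linear in the model. The number and size of the transport problems depend only on the number of actions and on a covering number $N$ of the metric. The remaining work exceeds the size of the input by a factor $N^\delta$ per round, up to logarithms. The theorem of Ruan et al. is recovered when the tolerance is small enough.

The difficulty is that rounding errors feed back into the refinement. Suppose rounding states to representatives overestimates distances by $x$. In the next round, nearly identical states may look $\gamma x$ apart, where $\gamma$ is the discount factor. Merging them requires blocks of radius $\gamma x$, which can raise the overestimate to $3\gamma x$. This estimate diverges when $\gamma>1/3$. Fast clustering by hashing has a similar problem, because its logarithmic distortion is multiplied in every round. Our main tool is a sparse Lipschitz extension operator that prevents both effects.

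Our second contribution concerns optimality. For MDPs with a bounded number of successors, the polynomial in $N$ can be lowered to $N^{2+\delta}$. Under the Orthogonal Vectors hypothesis, the exponent 2 is necessary, and so is a polynomial dependence of the covering scale on the horizon.

## Markov Decision Processes

We consider finite sets $S$ of states and $A$ of actions, rewards $R^a_s\in[0,1]$, successor distributions $P^a_s$, and a discount factor $\gamma\in[0,1)$. The horizon is $H=1/(1-\gamma)$, and $V^*$ is the optimal value function. We write $P^af(s)$ for the mean of $f$ under $P^a_s$. The input lists the $m\ge|S||A|$ nonzero transition probabilities.

Running times count arithmetic operations, comparisons, floors, and draws of uniform or exponential variables. Let $\mathrm{OT}(N)\ge N^2$ be a nondecreasing bound on the time needed to solve a transport problem on $N$ points, including an optimal dual solution. One may take $\mathrm{OT}(N)=O(N^3\log 2N)$ (Orlin 1993).

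## Bisimulation metrics and partitions

For a pseudometric $d$, call $f$ *$d$-Lipschitz* if $|f(s)-f(t)|\le d(s,t)$ for all $s,t$. The Kantorovich distance $W_d(\mu,\nu)$ is the least mean of $d$ under a coupling of $\mu$ and $\nu$. By duality, it is also the largest value of $\mu f-\nu f$ over $d$-Lipschitz $f$. Define

$$F_a(d)(s,t)=|R^a_s-R^a_t|+\gamma W_d(P^a_s,P^a_t),\qquad F(d)=\max_aF_a(d).$$

The iterates $F^n(0)$ are pseudometrics bounded by $n$. They increase to the bisimulation metric $d^*\le H$, and $d^*-F^n(0)\le\gamma^nH$. We use the following immediate facts:

- If $d\le d'+x$ for a constant $x\ge0$, then $F(d)\le F(d')+\gamma x$.
- If $\alpha\ge1$, then $F(\alpha d)\le\alpha F(d)$.
- If $f$ is $d$-Lipschitz, then $\pm R^a+\gamma P^af$ is $F(d)$-Lipschitz.

We identify a partition $B$ with the matrix whose $|B|$ rows are the indicators of its blocks. A pseudometric $d$ on blocks induces the pseudometric $B^\top dB$ on states. Ruan et al. (2015) prove that

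$$W_{B^\top dB}(\mu,\nu)=W_d(B\mu,B\nu).\tag{1}$$

Their main theorem states that exact refinement yields pairs $(B_n,d_n)$ with $B_n^\top d_nB_n=F^n(0)$.

Let $N(\eta)$ be the least number of blocks in a partition whose blocks have $d^*$-diameter at most $\eta$. Define $N_n(\eta)$ in the same way for $F^n(0)$, so that $N_n(\eta)\le N_{n+1}(\eta)\le N(\eta)$. These covering numbers limit every possible representation. If $\|B^\top dB-d^*\|_\infty\le\epsilon$, then $|B|\ge N(\epsilon)$. Similarly, exact refinement uses at least $N_n(0)$ blocks in round $n$.

## Sketches of pseudometrics

Fix a number of rounds $T\ge1$ and a tolerance $\eta\in(0,1]$. Let $\Lambda=\log_2(4mT/\eta)$, and let $\tilde O$ hide powers of $\Lambda$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $2^{-c_1\Lambda}$, for a large absolute constant $c_1$. Every call below uses fresh randomness.

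For $0\le n\le T$, define the metric

$$u_n(s,t)=F^n(0)(s,t)+\eta\,\mathbf 1[s\ne t].$$

Its nonzero values lie in $[\eta,T+1]$, and $F(u_{n-1})\le u_n$. It appears only in the analysis. We use two coarse descriptions of a pseudometric $d$ on $S$.

- A **$K$-sketch of $d$ under $u_n$**, with $K\ge1$, is a map $x:S\to\mathbb R^\ell$ with $\ell=O(\Lambda^2)$. Its distance $\sigma(s,t)=\|x(s)-x(t)\|_\infty$ must satisfy $\sigma\le u_n$ and $d\le K\sigma$.
- A **$\kappa$-hash of $d$ under $u_n$** draws a random partition of $S$ for any requested $\Delta\ge\eta$. W.h.p. all cells have $d$-diameter at most $\kappa\Delta$. Each pair with $u_n(s,t)\le\Delta$ shares a cell with probability at least $1/2$.

The three lemmas in this section adapt known techniques. The first combines coordinate cuts (Indyk 2001) with exponential radii (Bartal 1996). Krauthgamer, Petruschka, and Petruschka (2026) give sharper decompositions of $\ell_\infty$, but we need a running time in terms of nonzero entries.

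**Lemma 1.** *There is a number $\kappa_0=O(\Lambda^2)$, $\kappa_0\ge10$, with the following property. Take at most $|S|$ vectors with $Z\le2^{O(\Lambda)}$ nonzero entries in total, and a scale $\Delta>0$. In time $\tilde O(|S|+Z)$ one can draw a partition whose cells w.h.p. have $\ell_\infty$-diameter at most $\kappa_0\Delta$. Each pair at distance at most $\Delta$ is separated with probability at most $1/10$.*

*Proof.* Put $\theta=10\Lambda\Delta$ and $\omega=(c_1+1)\Lambda\theta$. To process a set $X$, visit the coordinates that are nonzero somewhere on $X$. While the range of the current coordinate on $X$ exceeds $2\omega$, choose an extreme value that is more than $\omega$ from a median. Draw an exponential variable $\xi$ of mean $\theta$. If $\xi>\omega$, abandon the run and return the current partition. Otherwise remove from $X$ the vectors whose coordinate is within $\xi$ of the extreme, and process them recursively.

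Each removed set is nonempty and contains at most half of the current $X$. There are therefore at most $|S|$ draws, and w.h.p. the run is not abandoned. Ranges only shrink, so the final cells have diameter at most $2\omega$.

Consider a pair that is still together, at distances $y\le y'\le y+\Delta$ from the extreme. Say that a draw *reaches* the pair if $\xi\ge y$. By memorylessness, a reaching draw separates the pair with probability at most $\Delta/\theta$. If it neither separates the pair nor ends the run, it at least halves the set containing the pair. There are at most $\Lambda$ reaching draws, which gives the bound $\Lambda\Delta/\theta=1/10$.

Each call sorts its nonzero entries by coordinate and value, leaving zeros implicit. When the zeros of a coordinate are removed, they form at most half of $X$. The scan that finds them can thus be charged to the nonzero entries of that coordinate. The recursion depth is at most $\Lambda$, which gives the time bound. □

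The next lemma builds a spanner from hashes, as in Har-Peled, Indyk, and Sidiropoulos (2013). It also uses Bourgain's theorem (Bourgain 1985; Linial, London, and Rabinovich 1995) in the following form. For any metric on $S$, the distances to $O(\Lambda^2)$ randomly sampled subsets give a map into $\ell_\infty$ that expands no distance and w.h.p. contracts none by more than $O(\Lambda)$.

**Lemma 2.** *From $O(\Lambda^2)$ draws of a $\kappa$-hash of $d$ under $u_n$, one w.h.p. obtains an $O(\kappa\Lambda)$-sketch of $d$ under $u_n$ in additional time $\tilde O(|S|)$.*

*Proof.* For each $\Delta=2^j\eta$, up to the first value above $T+1$, draw $O(\Lambda)$ partitions. In every cell, join one member to all others by edges of length $\Delta/4$. Let $\bar d$ be the shortest-path metric of this graph. The triangle inequality gives $d\le4\kappa\bar d$.

For $s\ne t$, take the scale with $u_n(s,t)\le\Delta<2u_n(s,t)$. W.h.p. the pair shares a cell at that scale, so $\bar d(s,t)\le\Delta/2\le u_n(s,t)$. Apply Bourgain's theorem to $\bar d$, computing each coordinate by one run of Dijkstra's algorithm. □

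We now pass a sketch through $F$. We use the grid embedding of transport distances (Charikar 2002; Indyk and Thaper 2003) and exponential rescaling of coordinates (see Andoni et al. 2017).

**Lemma 3.** *From a $K_0$-sketch of $d$ under $u_{n-1}$, one w.h.p. obtains a $K_0\Lambda^{O(1)}$-sketch of $F(d)$ under $u_n$ in time $\tilde O(m)$.*

*Proof.* Let $\sigma$ be the given sketch distance. Take nested grids in $\mathbb R^\ell$ with sides $\Delta_j=2^j\eta$, up to the first side above $T+1$, and give them a common uniformly random shift. Let $\Phi\mu$ have one coordinate $\Delta_j\mu(x^{-1}\Gamma)$ for each cell $\Gamma$ of each grid $j$.

Match the mass of $\mu$ and $\nu$ inside cells, from the finest grid upward. The mass left after grid $j$ is $\frac12\sum_\Gamma|(\mu-\nu)(x^{-1}\Gamma)|$. The part of it matched at the next stage moves at most $2\Delta_j$. Hence

$$W_\sigma(\mu,\nu)\le\eta+\|\Phi\mu-\Phi\nu\|_1.$$

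Grid $j$ separates $s$ from $t$ with probability at most $\ell\sigma(s,t)/\Delta_j$. Averaging over an optimal coupling gives

$$\mathbb E\|\Phi\mu-\Phi\nu\|_1\le O(\Lambda^3)\,W_{u_{n-1}}(\mu,\nu).$$

Fix an action $a$ and set $y(s)=(R^a_s,\gamma\Phi P^a_s)$. Then

$$F_a(d)(s,t)\le K_0\big(\eta+\|y(s)-y(t)\|_1\big),\qquad \mathbb E\|y(s)-y(t)\|_1\le O(\Lambda^3)\,u_n(s,t).$$

Divide each coordinate by its own exponential variable of mean 1. The resulting $\ell_\infty$ distance between $s$ and $t$ is distributed as $\|y(s)-y(t)\|_1/\xi$, where $\xi$ is exponential of mean 1. W.h.p. it is at least $\|y(s)-y(t)\|_1/O(\Lambda)$ for all pairs. For a fixed pair, it is $O(\Lambda^3)u_n(s,t)$ with probability at least $4/5$, by Markov's inequality and $\Pr[\xi<1/10]\le1/10$.

Lemma 1 at scale $O(\Lambda^3)\Delta$ therefore gives a $K_0\Lambda^{O(1)}$-hash of $F_a(d)$ under $u_n$. Lemma 2 turns it into a sketch. Concatenate the sketches of all actions, apply Lemma 1 to obtain a hash of $F(d)$, and apply Lemma 2 once more. All the vectors used have $\tilde O(m)$ nonzero entries in total. □

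## Tolerant refinement algorithm

Fix a constant integer $k\ge1$. Let $K=\Lambda^{O(1)}$ be the distortion that Lemmas 2 and 3 deliver when started from a $12\kappa_0^2$-hash. The following parameters are the same in every round:

$$\lambda=\frac1{4T},\quad G=\frac K\lambda,\quad Q=27KG,\quad C=81G^3,\quad \chi=3(\ell+1),$$

$$r_0=2\chi\eta,\quad r_{\max}=\eta(\chi C)^k,\quad \tau=2Kr_0,\quad \rho=2Qr_{\max}.$$

Note that $G\ge4$ and $\rho\le\eta(T\Lambda)^{O(k)}$.

Round $n$ produces a set $L\subseteq S$ of *landmarks*, a map $o:S\to L$ that fixes $L$, a pseudometric $D$ on $L$, and functions $w_q:S\to\mathbb R$ for $q\in L$. For $D$-Lipschitz $g$, define

$$Eg(s)=\min_{q\in L}\big(g(q)+w_q(s)\big),\qquad e_n(s,t)=\sup_g|Eg(s)-Eg(t)|.\tag{2}$$

The pseudometric $e_n$ stands in for $F^n(0)$ and is never tabulated. Formula (2) is modeled on the extension of McShane (1934). Gottlieb, Kontorovich, and Krauthgamer (2017) evaluate such extensions quickly under a doubling assumption. We instead design the weights so that few landmarks can attain the minimum.

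In round 0, $L$ is a single state, $B_0=\{S\}$, and $D$, $w$ and $d_0$ are zero. For $n\ge1$, write $e^+=F(e_{n-1})$ and proceed inductively.

- **Sketch.** Compute a sketch distance $\sigma$ with $\sigma\le u_n$ and $e^+\le K\sigma$.
- **Landmarks.** Choose $L$, $o$ and radii $r(q)\in[r_0,r_{\max}]$ by Lemma 4. Define
$$h(s)=\max_{q\in L}\big(2r(q)-\sigma(s,q)\big),\qquad \pi_q(s)=\sigma(s,q)+h(s),$$
and $J(s)=\{q\in L:\pi_q(s)\le Cr(q)\}$. The *anchor* $c(s)$ is a landmark attaining $h(s)$, so $\pi_{c(s)}(s)=2r(c(s))$.
- **Probes.** Construct $D$ and functions $f_{pq}:S\to\mathbb R$, for $p,q\in L$, by Lemma 5. Near $p$, the probe $f_{pq}$ imitates the distance to $q$.
- **Weights.** With $y_+=\max(y,0)$, define
$$\beta_p(s)=\big(9Kr(p)-\lambda\pi_p(s)\big)_+,\qquad b(s)=\max_{p\in L}\beta_p(s),$$
$$v_q(s)=\max_{p\in L}\big(f_{pq}(s)+\beta_p(s)\big),\qquad w_q(s)=v_q(s)+\lambda\pi_q(s)-Qr(q).$$
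- **Output.** The blocks of $B_n$ are the fibers of $o$. For $p,q\in L$, set $d_n(p,q)=F(B_{n-1}^\top d_{n-1}B_{n-1})(p,q)$, computed by (1).

**Theorem 1.** *There is an absolute constant $c_0$ such that, for every MDP, the following hold with probability at least $1-2^{-\Lambda}$ for all $1\le n\le T$:*

$$|B_n|\le N_n(\eta),\qquad \big\|B_n^\top d_nB_n-F^n(0)\big\|_\infty\le\eta\,(T\Lambda)^{c_0k}.$$

*With $N=N_n(\eta)$, which need not be known, round $n$ takes time*

$$\tilde O\big(mN^{3/k}+|A|N^2\,\mathrm{OT}(N)\big).$$

*If every $P^a_s$ has support of size $O(1)$, this can be lowered to $\tilde O(mN^{3/k}+|A|N^{2+2/k})$. For all sufficiently small $\eta$, the error is zero.*

The proof maintains three invariants, which are trivial in round 0 (with $J(s)=L$).

- **(I1)** $F^n(0)-7n\rho\le e_n\le(1+n/T)\,u_n$.
- **(I2)** For all $s$ and all $D$-Lipschitz $g$, the minimum in (2) is attained in $J(s)$, and $|Eg(s)-g(o(s))|\le\rho$. Moreover, $e_n(s,o(s))\le\tau$.
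- **(I3)** A $12\kappa_0^2$-hash of $e_n$ under $u_n$ is available.

Assume they hold in round $n-1$, and mark the objects of that round by primes. By (I3) and Lemmas 2 and 3, the sketch step succeeds. The next four lemmas treat the remaining steps.

### Landmarks and probes

Crowded regions receive landmarks of larger radius. This idea comes from near-additive spanners and emulators (Elkin and Peleg 2004; Thorup and Zwick 2006).

**Lemma 4.** *One can choose $L$, $o$ and $r$ so that distinct landmarks are more than $2\eta$ apart under $\sigma$, and every state satisfies*

$$\sigma(s,o(s))\le r_0,\qquad h(s)>0,\qquad |J(s)|\le k(\ell+1)^2|L|^{1/k}.$$

*These objects, together with $h$, $c$ and $J$, can be computed in time $\tilde O(|S||L|^{1/k})$.*

*Proof.* For a radius $y$, take $\ell+1$ grids of side $\chi y$, shifted by $3yi(1,\dots,1)$ for $i=0,\dots,\ell$ (compare Chan 1998). On each axis, a ball of radius $y$ meets a boundary of at most one grid. Hence the ball lies inside a cell of some grid.

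Scan the states using the grids for radius $2\eta$. If $s$ shares a cell with an existing landmark, let $o(s)$ be that landmark. Otherwise make $s$ a landmark. This gives the separation and $\sigma(s,o(s))\le r_0$. Since all radii will be at least $r_0$, it also gives $h(s)\ge r_0$.

Set $L_0=L$ and $r_j=r_0(\chi C)^j$. At level $j$, use the grids for radius $Cr_j$, whose cells have diameter at most $r_{j+1}$. Call a cell *crowded* if it has more than $(\ell+1)|L|^{1/k}$ members of $L_j$. Form $L_{j+1}$ by taking one such member from each crowded cell. For nonempty $L_j$ we have $|L_{j+1}|<|L_j|/|L|^{1/k}$, so $L_k$ is empty. Let $r(q)=r_j$ for the largest $j$ with $q\in L_j$.

Suppose $q\in J(s)$ and $r(q)=r_j$. Then $\sigma(s,q)\le Cr_j$, so $s$ and $q$ share a cell at level $j$. If this cell were crowded, it would contain a member of $L_{j+1}$. That would give $h(s)\ge r_{j+1}>Cr_j$, contradicting $q\in J(s)$.

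Thus $J(s)$ is contained in the list of members of $L_j$ lying in uncrowded level-$j$ cells that contain $s$, taken over all $j<k$. This list has at most $k(\ell+1)^2|L|^{1/k}$ entries. Every landmark attaining $h(s)$ is in $J(s)$, so scanning the list finds $h(s)$, $c(s)$ and $J(s)$. □

From now on, $N=N_n(\eta)$. Since $\sigma\le u_n$, distinct landmarks are more than $\eta$ apart under $F^n(0)$. Hence $|L|\le N$, and likewise $|L'|\le N$. Let $M=\tilde O(N^{1/k})$ bound the sizes of all sets $J(s)$ and $J'(s)$. Let $m_s$ be the number of nonzero transitions leaving $s$.

**Lemma 5.** *In time $\tilde O(m+|A|N^2\mathrm{OT}(N))$ one can construct a pseudometric $D$ on $L$ and probes $f_{pq}$ such that:*

- **(P1)** *each $f_{pq}$ is $e^+$-Lipschitz;*
- **(P2)** *$f_{pq}(p)\ge D(p,q)-\tau$, and $f_{pq}(c)\le D(c,q)+\tau$ for all $c\in L$;*
- **(P3)** *$e^+-4\rho\le D\le e^++2\tau$ on $L$.*

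*A probe can be evaluated at $s$ in time $O(m_sM)$.*

*Proof.* Let $\bar D(s,t)=D'(o'(s),o'(t))$. By (I2), $e_{n-1}\le\bar D+2\rho$, so $e^+\le F(\bar D)+2\rho$.

For each ordered pair $p,q\in L$, solve one transport problem on $(L',D')$ per action. By (1) and duality, we obtain an action $a$, a sign and a $D'$-Lipschitz $g$ such that

$$\bar f=\pm R^a+\gamma P^a(g\circ o')\quad\text{satisfies}\quad \bar f(p)-\bar f(q)=F(\bar D)(p,q).$$

With the same action and sign, define

$$f=\pm R^a+\gamma P^a(E'g),\qquad \hat f=\pm R^a+\gamma P^a\big((E'g)\circ o'\big).$$

The function $f$ is $e^+$-Lipschitz. By (I2), $|f-\hat f|\le\tau$ and $|\hat f-\bar f|\le\rho$.

Let $D(p,q)$ be the maximum of $|\hat f(p)-\hat f(q)|$ over all $|L|^2$ functions obtained in this way. This is a pseudometric, and the preceding estimates give (P3). For each $p,q$, choose a function and a sign with $\pm(\hat f(p)-\hat f(q))=D(p,q)$, and set $f_{pq}=\pm(f-\hat f(q))$. Then (P1) holds, and $|f-\hat f|\le\tau$ gives (P2).

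Push the transition rows of the landmarks forward by $o'$ once. Each $\hat f$ can then be tabulated on $L$ in time $O(N^2)$, and $D$ takes time $O(N^4)$. Evaluating $f(s)$ requires at most $m_s$ values of $E'g$, each costing $O(M)$ by (I2). □

### The extension operator

Each $\pi_q$ is $2\sigma$-Lipschitz, and maxima and minima preserve Lipschitz bounds. By (P1), the functions $v_q$, $w_q$ and $Eg$ are therefore Lipschitz for $e^++4\lambda\sigma$. Invariant (I1) for round $n-1$ gives $e^+\le(1+(n-1)/T)u_n$. Consequently,

$$e_n\le e^++\sigma/T\le(1+n/T)\,u_n\le2u_n.\tag{3}$$

In particular, $v_q$ and $w_q$ are $2u_n$-Lipschitz. Also, $b$ is $u_n$-Lipschitz. So the terms involving $\lambda$ barely change Lipschitz constants. The next lemma shows that they still confine both optimizations to $J(s)$.

**Lemma 6.** *Fix a state $s$ and write $c=c(s)$.*

*(a) For every $q\in L$, the maximum defining $v_q(s)$ is attained in $J(s)$, and*
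$$D(c,q)\le v_q(s)\le D(c,q)+2b(s).$$

*(b) If $g$ is $D$-Lipschitz and $q$ attains the minimum defining $Eg(s)$, then $q\in J(s)$ and*
$$b(s)\le Qr(q),\qquad w_q(s)\le GQr(q),\qquad g(c)-Qr(q)\le Eg(s)\le g(c).$$

*Proof.* We omit the argument $s$ from $b$, $\beta_p$ and $\pi_p$. We have $\sigma(s,c)\le2r(c)$, $\tau\le2Kr(c)$ and $e^+\le K\sigma$. Thus (P1) and (P2) give, for all $p,q\in L$,

$$f_{pq}(s)\le D(c,q)+4Kr(c),\qquad f_{cq}(s)\ge D(c,q)-4Kr(c).$$

Moreover, $b\ge\beta_c=(9K-2\lambda)r(c)\ge8Kr(c)$. The term $p=c$ in $v_q(s)$ is therefore at least $D(c,q)+4Kr(c)$, which dominates every term with $\beta_p=0$. If $\beta_p>0$, then $\pi_p<9Gr(p)$, so $p\in J(s)$. Every term is at most $D(c,q)+4Kr(c)+b\le D(c,q)+2b$. This proves (a).

By (P3), every $q\in L$ satisfies

$$D(c,q)\le K\sigma(s,q)+K\sigma(s,c)+2\tau\le K\sigma(s,q)+b\le G\lambda\pi_q+b.\tag{4}$$

Let $p$ attain $b$, so that $\lambda\pi_p+b=9Kr(p)$. By (a) and (4),

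$$\begin{aligned}
Eg(s)&\le g(c)+2D(c,p)+2b+\lambda\pi_p-Qr(p)\\
&\le g(c)-b+(2G+1)\lambda\pi_p+5b-Qr(p)\\
&\le g(c)-b+3G\cdot9Kr(p)-Qr(p)=g(c)-b.
\end{aligned}$$

For a minimizer $q$, part (a) gives $g(q)+v_q(s)\ge g(c)$, so

$$Eg(s)\ge g(c)+\lambda\pi_q-Qr(q).$$

These two estimates give the stated bounds on $Eg(s)$. They also give $\lambda\pi_q+b\le Qr(q)$. Hence $b\le Qr(q)$, and $q\in J(s)$ because $Q/\lambda=27G^2\le C$. Finally, (4) gives

$$w_q(s)=Eg(s)-g(q)\le D(c,q)\le G(\lambda\pi_q+b)\le GQr(q).\qquad\square$$

We next construct a hash whose distortion does not involve $K$. This keeps the distortion from growing between rounds.

**Lemma 7.** *The pseudometric $e_n$ has a $12\kappa_0^2$-hash under $u_n$. Given the values $b(s)$ and $w_q(s)$ for all $s$ and all $q\in J(s)$, each draw takes time $\tilde O(|S|M+N^2)$.*

*Proof.* Define $z(s)\in\mathbb R^L$ by $z_q(s)=(2GQr(q)-w_q(s))_+$. Each coordinate is $2u_n$-Lipschitz. Since $v_q\ge0$, a positive coordinate has $\lambda\pi_q(s)<3GQr(q)=\lambda Cr(q)$. So $z(s)$ is supported on $J(s)$.

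Write $\zeta=\|z(s)-z(t)\|_\infty$. We claim that

$$e_n(s,t)\le\zeta+D(c(s),c(t)),\qquad\text{and}\qquad e_n(s,t)\le\zeta\ \text{ if }\ \zeta<\min(b(s),b(t)).\tag{5}$$

Let $q$ attain $Eg(t)$. Lemma 6(b) gives $z_q(t)\ge Qr(q)\ge b(t)>0$. If $z_q(s)>0$, then

$$Eg(s)-Eg(t)\le w_q(s)-w_q(t)=z_q(t)-z_q(s)\le\zeta.$$

Otherwise $\zeta\ge Qr(q)\ge b(t)$, and Lemma 6(b) gives

$$Eg(s)-Eg(t)\le g(c(s))-g(c(t))+Qr(q)\le D(c(s),c(t))+\zeta.$$

Exchanging $s$ and $t$ proves (5). In the other direction, Lemma 6(a) gives

$$D(c(s),c(t))\le v_{c(t)}(s)\le v_{c(t)}(t)+2u_n(s,t)\le2b(t)+2u_n(s,t).\tag{6}$$

Given $\Delta$, put $\Delta_1=2\kappa_0\Delta$ and make three independent draws:

1. Partition the vectors $z(s)$ by Lemma 1 at scale $2\Delta$.
2. Choose $\theta$ uniformly in $[\Delta_1,2\Delta_1]$. Call $s$ *low* if $b(s)\le\theta$, and *high* otherwise.
3. Partition $L$ by applying Lemma 1 at scale $5\Delta_1$ to the rows of $D$. The $\ell_\infty$ distance between rows equals $D$.

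Place two states in the same cell if they are together in step 1 and either both are high, or both are low and their anchors are together in step 3. By (5), high cells w.h.p. have $e_n$-diameter at most $\Delta_1$. Low cells have diameter at most $\Delta_1+5\kappa_0\Delta_1\le12\kappa_0^2\Delta$.

Suppose $u_n(s,t)\le\Delta$. Step 1 separates the pair with probability at most $1/10$. So does step 2, because $|b(s)-b(t)|\le\Delta$. If both states are low, (6) bounds the distance between their anchors by $4\Delta_1+2\Delta\le5\Delta_1$. Step 3 then separates them with probability at most $1/10$. The pair therefore shares a cell with probability at least $7/10$. □

### Proof of Theorem 1

*Invariants.* Lemma 7 gives (I3). Lemma 6(b) shows that the minimum in (2) is attained in $J(s)$. Together with (4) and $b\le9Kr_{\max}$, it also gives

$$|Eg(s)-g(o(s))|\le Qr_{\max}+D(c(s),o(s))\le Qr_{\max}+Kr_0+9Kr_{\max}\le\rho.$$

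By (3), $e_n(s,o(s))\le(K+1)r_0\le\tau$. This proves (I2).

The upper bound in (I1) is (3). For the lower bound, take $g=D(\cdot,o(t))$ and use (I2), (P3) and $2Kr_0\le\rho$:

$$e_n(s,t)\ge D(o(s),o(t))-2\rho\ge e^+(o(s),o(t))-6\rho\ge e^+(s,t)-7\rho.$$

Since $e^+\ge F^n(0)-7(n-1)\rho$, (I1) follows. The whole run relies on $O(T|A|\Lambda^2)$ high-probability events, so a union bound gives the stated success probability.

*Size and error.* We have already shown that $|B_n|=|L|\le N_n(\eta)$. Also,

$$F^n(0)(s,o(s))\le e^+(s,o(s))+7(n-1)\rho\le7n\rho.$$

Let $\varepsilon_n=\|B_n^\top d_nB_n-F^n(0)\|_\infty$. The definition of $d_n$ and the triangle inequality give

$$\varepsilon_n\le\gamma\varepsilon_{n-1}+2\max_sF^n(0)(s,o(s)).\tag{7}$$

Hence $\varepsilon_n\le14T^2\rho\le\eta(T\Lambda)^{c_0k}$.

As $\eta\to0$, we have $\rho\to0$. Once $7T\rho$ is below every positive value of $F(0),\dots,F^T(0)$, the last term of (7) vanishes. Then $\varepsilon_n=0$ for all $n\le T$, which is the identity of Ruan et al.

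*Time.* The quantities actually computed are listed in Algorithm 1. Lemma 6 justifies the restriction to $J(s)$.

> **Algorithm 1** Tolerant refinement
>
> **for** $n=1,\dots,T$ **do**
> 1. Compute $\sigma$ from the previous hash (Lemmas 2, 3 and 7).
> 2. Compute $L,o,r,h,c$ and $J$ (Lemma 4).
> 3. Compute $D$ and descriptions of the probes (Lemma 5).
> 4. For each $s$, compute $b(s)$ and $w_q(s)$ for $q\in J(s)$, using only $p\in J(s)$.
> 5. Output $B_n$ and $d_n$.

Steps 1 and 2 take time $\tilde O(m+|S|M+N^2)$. Steps 3 and 5 take $\tilde O(m+|A|N^2\mathrm{OT}(N))$. Step 4 evaluates at most $M^2$ probes at each state, for a total of $O(mM^3)=\tilde O(mN^{3/k})$.

If all supports have size $O(1)$, replace Lemma 5 by the choice $D=e^+|_{L\times L}$ and $f_{pq}=e^+(\cdot,q)$. Properties (P1)–(P3) are immediate. To evaluate $e^+$, we use

$$\sup_g\big(E'g(s)-E'g(t)\big)=\max_{p\in J'(t)}\min_{q\in J'(s)}\big(w'_q(s)+D'(q,p)-w'_p(t)\big).$$

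Here "$\le$" follows by taking $p$ to attain $E'g(t)$, and "$\ge$" follows by taking $g=D'(\cdot,p)$. A value of $e_{n-1}$ thus costs $O(M^2)$, and a value of $e^+$ costs $O(|A|M^2)$. We need at most $|S|M+N^2$ values of $e^+$. The transport problems in step 5 now have constant size. This gives the second time bound. □

Choosing $T$ and $\eta$ gives the corresponding statement for $d^*$.

**Theorem 2.** *Fix $\delta\in(0,1]$. For $\epsilon\in(0,1]$, let $Y=H\log_2(8mH/\epsilon)$. There is a tolerance $\eta=\Omega_\delta(\epsilon/Y^{O(1/\delta)})$ for which the following holds with probability at least $1-1/(4m)$. With $N=N(\eta)$, in time*

$$\tilde O\big(H\,(mN^\delta+|A|N^2\,\mathrm{OT}(N))\big)$$

*one can compute two representations $B^\top dB$ of $d^*$:*

- *one with at most $N$ blocks and uniform error at most $\epsilon/3$;*
- *one with at most $N(\epsilon)$ blocks and uniform error at most $3\epsilon$.*

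*If all supports have size $O(1)$, the time is $\tilde O(H(mN^\delta+|A|N^{2+\delta}))$.*

*Proof.* Take $k=\lceil3/\delta\rceil$ and $T=\lceil H\ln(6H/\epsilon)\rceil=O(Y)$, so that $\gamma^TH\le\epsilon/6$. Put $\eta=\alpha\epsilon Y^{-2c_0k}$. Then $\Lambda=O(k+\log(1/\alpha))Y$. For a sufficiently small constant $\alpha=\alpha(k)$, the error in Theorem 1 is at most $\epsilon/6$. So $(B_T,d_T)$ is the first representation.

Greedily choose a maximal set of landmarks that are pairwise more than $4\epsilon/3$ apart under $d_T$. They are more than $\epsilon$ apart under $d^*$, so there are at most $N(\epsilon)$ of them. Merge each block into a chosen one within distance $4\epsilon/3$, and restrict $d_T$ to the chosen landmarks. The error is at most $8\epsilon/3+\epsilon/3=3\epsilon$. □

## Value function approximation

The usual aggregation bound applies to these partitions. Suppose $\|B^\top dB-d^*\|_\infty\le\epsilon$, so that blocks have $d^*$-diameter at most $\epsilon$. Form an MDP on the blocks by giving each block the rewards $R^a_q$ and transitions $BP^a_q$ of its landmark $q$. Let $V^*_B$ be its optimal value function, viewed as a function on $S$.

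The function $V^*$ is $d^*$-Lipschitz (Ferns, Panangaden, and Precup 2004). Its restriction to the landmarks therefore has Bellman residual at most $\gamma\epsilon$ in the aggregate MDP. By contraction,

$$\|V^*_B-V^*\|_\infty\le\epsilon+\gamma\epsilon H=\epsilon H.$$

Noisy models show the gain over exact refinement. Suppose the input is close to an unknown MDP on the same states with $N_0$ bisimulation classes. Specifically, each reward differs by at most $\xi$, and each transition row differs by at most $\xi$ in total variation. On pseudometrics bounded by $H$, the two operators $F$ differ by at most $2\xi(1+\gamma H)=2\xi H$. Their fixed points therefore differ by at most $2\xi H^2$.

It follows that $N(\eta)\le N_0$ whenever $\xi\le\eta/(2H^2)$. For fixed $\gamma$, $\epsilon$ and $\delta$, this permits adversarial noise of size $1/\mathrm{polylog}(m)$. Theorem 2 then returns at most $N_0$ blocks, and it runs in time $\tilde O(m^{1+\delta})$ as long as $|A|N_0^5\le m$. On the same input, exact refinement has $|S|$ blocks after one round if the perturbed rewards are distinct.

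## Limits on the running time

The Orthogonal Vectors problem gives two lists of $n$ Boolean vectors of dimension $\log_2^2n$. It asks whether some vector in the first list is orthogonal to one in the second. An algorithm with running time $n^{2-\Omega(1)}$ would refute the Strong Exponential Time Hypothesis (Williams 2005). The reduction below follows the quadratic hardness of intersecting two automata (de Oliveira Oliveira and Wehar 2020) and the factor-3 gap of Indyk (2001). We repeat it in a cycle to make the covering number small.

**Theorem 3.** *Let $\alpha\in(0,1)$. Suppose that a specified distance $d^*(s,t)$ in a deterministic two-action MDP can be approximated within $1/3$ in time*

$$m^{2-\alpha}\big(H\cdot N(H^{\alpha-1})\big)^{O(1)}.$$

*Then Orthogonal Vectors can be solved in time $n^{2-\Omega(1)}$.*

*Proof.* Pad $n$ to a power of two by repeating vectors. Build two layered automata that read a word of $p-1=2\log_2n+\log_2^2n$ binary actions. The word names a vector $x$ from the first list, names a vector $y$ from the second, and spells a Boolean vector $z$. The left automaton remembers the name of $x$ and accepts if $x\le z$ coordinatewise. The right one remembers the name of $y$ and accepts if $y\cdot z=0$. Some word is accepted by both exactly when an orthogonal pair exists.

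Let the MDP be their disjoint union, with each automaton returning from its last layer to its initial state. Then $m=O(np)$. Take $H\ge3p$ and $\xi=p/H$. Rewards vanish outside the last layer. There, the left automaton pays $3\xi$ on acceptance and $\xi$ otherwise. The right one pays $0$ on acceptance and $2\xi$ otherwise. The absolute difference is $3\xi$ if both accept, and $\xi$ in every other case.

In a deterministic MDP, $d^*$ is the largest discounted sum of absolute reward differences along a common action sequence. The initial states are therefore at distance $3U$ if an orthogonal pair exists, and at distance $U$ otherwise, where

$$U=\frac{\xi\gamma^{p-1}}{1-\gamma^p}\ge\gamma^{p-1}\ge\frac23.$$

An approximation within $1/3$ distinguishes the two cases.

Two states in the same layer of the same automaton merge at the next return, so their distance is at most $2\xi$. Hence $N(2p/H)\le2p$. Set $H=n^\beta$. For large $n$ we have $H^{\alpha-1}\ge2p/H$, and the assumed algorithm takes time $n^{2-\alpha+O(\beta)}\mathrm{polylog}(n)$. A small constant $\beta>0$ completes the proof. □

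Under the hypothesis, the covering scale in Theorem 2 must therefore shrink at least almost linearly in $H$. Since $N\le m$, the theorem also excludes a running time of $\mathrm{poly}(H)(m+N)^{2-\alpha}$, at any scale. For bounded supports, the dependence of Theorem 2 on $m$ and $N$ is thus optimal up to $N^\delta$ and logarithmic factors.

## Conclusion and future work

We have shown that the bisimulation metric of any MDP can be approximated by almost-linear passes over the model, together with a computation polynomial in a covering number of the metric. This extends the theorem of Ruan et al. from exact agreement between states to closeness in the metric itself.

The guarantee is additive, and the partitions of successive rounds need not be nested. There is no saving when the covering number is comparable to $|S|$. The powers of $H$ and of the logarithms are large, and we have not evaluated the algorithm empirically.

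Two questions remain open. The first is whether the loss $Y^{O(1/\delta)}$ in the covering scale can be replaced by a fixed polynomial in $Y$. The second is the correct exponent of $N$ when transition distributions have large supports.

## References

Andoni, A.; Nguyen, H. L.; Nikolov, A.; Razenshteyn, I.; and Waingarten, E. 2017. Approximate near neighbors for general symmetric norms. In *STOC*.

Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*.

Bourgain, J. 1985. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics* 52.

Calo, S.; Jonsson, A.; Neu, G.; Schwartz, L.; and Segovia-Aguas, J. 2024. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056.

Castro, P. S. 2020. Scalable methods for computing state similarity in deterministic Markov decision processes. In *AAAI*.

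Chan, T. M. 1998. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry* 20.

Charikar, M. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*.

Comanici, G.; Precup, D.; and Panangaden, P. 2015. Basis refinement strategies for linear value function approximation in MDPs. In *NIPS*.

de Oliveira Oliveira, M., and Wehar, M. 2020. On the fine grained complexity of finite automata non-emptiness of intersection. In *DLT*.

Dean, T.; Givan, R.; and Leach, S. 1997. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *UAI*.

Elkin, M., and Peleg, D. 2004. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM Journal on Computing* 33.

Ferns, N.; Panangaden, P.; and Precup, D. 2004. Metrics for finite Markov decision processes. In *UAI*.

Givan, R.; Dean, T.; and Greig, M. 2003. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147.

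Gottlieb, L.-A.; Kontorovich, A.; and Krauthgamer, R. 2017. Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Transactions on Information Theory* 63.

Har-Peled, S.; Indyk, P.; and Sidiropoulos, A. 2013. Euclidean spanners in high dimensions. In *SODA*.

Indyk, P. 2001. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences* 63.

Indyk, P., and Thaper, N. 2003. Fast image retrieval via embeddings. In *Workshop on Statistical and Computational Theories of Vision*.

Kiefer, S., and Tang, Q. 2021. Approximate bisimulation minimisation. In *FSTTCS*.

Krauthgamer, R.; Petruschka, A.; and Petruschka, N. 2026. Fast metric decompositions in high dimension. arXiv:2608.22488.

Linial, N.; London, E.; and Rabinovich, Y. 1995. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15.

McShane, E. J. 1934. Extension of range of functions. *Bulletin of the American Mathematical Society* 40.

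Orlin, J. B. 1993. A faster strongly polynomial minimum cost flow algorithm. *Operations Research* 41.

Ruan, S. S.; Comanici, G.; Panangaden, P.; and Precup, D. 2015. Representation discovery for MDPs using bisimulation metrics. In *AAAI*.

Suilen, M., and Pérez, G. A. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Thorup, M., and Zwick, U. 2006. Spanners and emulators with sublinear distance errors. In *SODA*.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.
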